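# Volatility of Volatility and Leverage Effect from Options with Fixed Maturities: Nearly Parametric Rates in Smooth Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate volatility, volatility of volatility and the leverage effect from $n$ noisy observations of an asset and finitely many options on a fixed time interval. Strikes, maturities and the size of the noise may all stay fixed. Prices are unknown smooth functions of a latent diffusion whose dimension and smooth coefficients are also unknown, and the first- and second-order sensitivities of the price vector are assumed to be linearly independent. Absence of arbitrage then determines all three quantities from the shape of the surface on which prices move. We estimate their time integrals at the rate $n^{1/2-\eta}$ for any $\eta>0$, and their spot values at the rate $n^{1/4}$ with a feasible central limit theorem. For Gaussian noise and nondegenerate targets, neither exponent can be improved even if the model is known. Within a standard class of diffusions, finitely many puts satisfy the independence condition on compact sets for all genuine two-factor models and for generic models of any dimension. A variant based on noisy power claims and exact returns allows for unspecified price jumps of activity index below one. Volatility jumps are not covered.

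*JEL Classification:* C14, C22, C58, G13.

*Keywords:* Absence of arbitrage; leverage effect; microstructure noise; options; rate of convergence; volatility of volatility.

## 1. Introduction

Volatility of volatility and the leverage effect describe how volatility moves, and both are hard to measure. From $n$ exact observations of an asset price, their time integrals can be estimated at the rate $n^{1/4}$ (Wang and Mykland, 2014; Vetter, 2015), which is minimax (Liu, 2026). With microstructure noise, the available rate is $n^{1/8}$ (Aït-Sahalia et al., 2017; Li et al., 2022). Gaussian noise limits even integrated volatility to the rate $n^{1/4}$ (Gloter and Jacod, 2001; Reiß, 2011).

Chong and Todorov (2024) showed that options help. They recover spot volatility from each cross-section of short-dated options and compute realized variances and covariances of the resulting series. Their theory allows for jumps in price and volatility. It requires the time-to-maturity, the mesh of the strike grid and the error of each volatility estimate to vanish, and its rate for the spot quantities is slower than $n^{1/4}$. The first requirement matters in practice: in their simulations, a tenor of six days produces biases of up to 62%. One can instead use an index of fixed horizon, as in Kalnina and Xiu (2017), but its variation is in general not that of spot volatility.

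This paper asks what can be learned from a fixed, finite set of options whose observation errors do not vanish. We assume that prices are smooth functions of a finite-dimensional diffusion, and we impose a rank condition on the options. The number of factors, their dynamics and the pricing functions are all unknown. In this setting, integrated volatility, volatility of volatility and leverage can all be estimated at the rate $n^{1/2-\eta}$, for any $\eta>0$. Their spot values can be estimated at the rate $n^{1/4}$, which is the rate for the efficient price itself. We prove lower bounds with the same exponents for Gaussian errors and nondegenerate targets. Smoothness alone does not explain these rates, since the $n^{1/4}$ bound for integrated volatility from returns already holds in the Black–Scholes model.

The gain comes from avoiding realized variation. Suppose there is one factor, so that an option price is $g(t,S_t)$ with $S$ the asset price. Absence of arbitrage gives
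$$\sigma_t^2S_t^2=-2\,\partial_tg/\partial_S^2g .$$
Volatility is therefore a feature of the surface traced out by the two prices. That surface is a relation among price levels, and errors in levels average out at the parametric rate.

Three problems have to be solved to turn this into a general method. The regressors are themselves noisy. The surface is seen only along one path of a possibly degenerate diffusion of unknown dimension. Finally, one has to show that the surface is curved enough. For the second problem we use a structure central to Chong and Todorov (2024): the coefficients of the price process are Itô processes, so are their coefficients, and so on. They use this depth for expansions in the tenor. We use it to show that if the running integral of such a process is small, then its coefficients are almost as small.

The relation between theta, the second-order Greeks and the spot covariances is classical; see Bergomi (2016). Carr and Wu (2020) apply it with Black–Scholes Greeks. For term structures, Filipović (2001) and Bayraktar et al. (2005) show that a *known* pricing map with linearly independent derivatives determines the factor dynamics. Our rank condition is of this type, and that identification principle is theirs. Cohen et al. (2021) study the corresponding drift restrictions in option market models, and Kow and Kow (2026) study identification of the volatility of volatility from European option prices. On the statistical side, Andersen et al. (2015) treat parametric models for option panels, and Féron et al. (2018) use exactly observed redundant contracts to estimate a scalar parameter at the rate $n$. To our knowledge, the rates obtained here for an unknown pricing map and noisy data are new.

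Section 2 gives the setting and Section 3 constructs the estimator of the spot covariance matrix. The main theorems are in Section 4. Section 5 verifies the rank condition, Section 6 adds price jumps, and Section 7 concludes. Appendix A contains the probabilistic tools and Appendix B the proofs.

## 2. Setting

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]})$ with a statistical measure $\mathbb P$ and an equivalent risk-neutral measure $\mathbb Q$. Interest rates and dividends are zero. Under $\mathbb Q$, a latent $\mathbb R^d$-valued state follows
$$dZ_t=b(t,Z_t)\,dt+\sum_{i=1}^{d'}a_i(t,Z_t)\,dW^i_t, \tag{2.1}$$
where $W$ is a $d'$-dimensional Brownian motion. The prices of $m$ instruments are
$$Y_t=G(t,Z_t)\in\mathbb R^m .$$
Following the terminology of Gromov (1986), we call $G$ *free* at $(t,z)$ if the $d(d+3)/2$ vectors
$$\partial_z^\alpha G(t,z),\qquad 1\le|\alpha|\le2,$$
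are linearly independent. In financial terms, any first- and second-order exposure to the factors can be obtained with a portfolio of the instruments. "Smooth" always means $C^\infty$.

**Assumption A.** There is an open set $U\subset\mathbb R^d$ such that $b$, $a_i$ and $G$ are smooth, and $G$ is free, on $[0,1]\times U$. Up to the first exit of $Z$ from $U$, equation (2.1) holds and $Y$ is a $\mathbb Q$-local martingale.

Our results hold on the event
$$\Omega_U=\{Z_t\in U\text{ for all }t\in[0,1]\}.$$
None of $d,d',b,a_i,G,U$ is known to the econometrician. The drift under $\mathbb P$ is restricted only by equivalence. No ellipticity is required, so the state may include path-dependent factors such as exponentially weighted past returns.

Until Section 6, the first instrument is the asset, $Y^1=e^x$, and the others are options. Let $c_t=d\langle Y\rangle_t/dt$ be the spot covariance matrix. The spot variance of $x$ is $\sigma_t^2=c_t^{11}/(Y_t^1)^2$, which we assume to be positive on $[0,1]\times U$ as a function of $(t,z)$. For a smooth $F:(0,\infty)\to\mathbb R$, the objects of interest are
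$$V_t=F(\sigma^2_t),\qquad VV_t=\frac{d\langle V\rangle_t}{dt},\qquad LV_t=\frac{d\langle x,V\rangle_t}{dt}.$$
The last two are the volatility of volatility and the leverage effect of Chong and Todorov (2024). We write $\Phi$ for any of the three processes and set $\Gamma^\Phi_t=d\langle\Phi\rangle_t/dt$.

## 3. Option-Based Covariance Estimators

Let $\Delta_n=1/n$.

**Assumption B.** We observe
$$\widehat Y_i=Y_{i\Delta_n}+\sqrt{\delta_n}\,\zeta_{i\Delta_n}\epsilon_i,\qquad i=1,\dots,n,$$
where $\delta_n\in[\Delta_n,1]$ is given and $\zeta$ is an unknown continuous adapted matrix process. The vectors $\epsilon_i$ are defined on a product extension. They are i.i.d. and independent of $\mathcal F$, with mean zero, identity covariance matrix and finite fourth moments.

The leading case is $\delta_n=1$. The matrix $\zeta$ may be singular or zero. Fix an integer $N\ge15$ and put
$$k_n=\big\lceil\sqrt{\delta_n/\Delta_n}\,\big\rceil,\qquad \ell_n=k_n\Delta_n,\qquad r_n=\ell_n^{1/N}.$$
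Then $\sqrt{\delta_n/n}\le\ell_n\le2\sqrt{\delta_n/n}$. We often drop the index $n$. The construction has three steps.

*Step 1: local averages.* Let $L=\lfloor n/k_n\rfloor$ and $s_l=1-(L-l)\ell$ for $l=0,\dots,L$. As in pre-averaging (Jacod et al., 2009), let $\overline Y_l$ be the mean of the $k_n$ observations made in $(s_{l-1},s_l]$.

Divide $\{1,\dots,L-1\}$ into deterministic windows $B$ of consecutive indices, each covering a time span between $r^2$ and $2r^2$. This is possible for large $n$. Let $t_B$ be the time at which $B$ starts, and let $y_B=\overline Y_{\min B}$. We write $B(l)$ for the window containing $l$, and $B(L)$ for the last window.

*Step 2: a relation among prices.* Let $\mathcal P_B$ be the space of polynomials of degree at most $N$ in $(t-t_B,y-y_B)$, and let $|\psi|$ be the sum of the absolute coefficients of $\psi$. Let $\mathcal P_B^0$ be the subspace containing no monomial of degree exactly two in $y-y_B$. Set
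$$q^{ij}_B(y)=(y-y_B)^i(y-y_B)^j,\qquad \|f\|_B=\max_{l'\in B}\Big|\ell\sum_{l\in B,\;l\le l'}f(s_l,\overline Y_l)\Big|,$$
and define
$$\widehat\psi^{ij}_B\in\operatorname*{argmin}_{\psi\in\mathcal P^0_B}\Big\{\|q_B^{ij}-\psi\|_B+r^{N-1}|\psi|\Big\}. \tag{3.1}$$
This is a linear program. If it has several solutions, we take the one with the smallest Euclidean norm.

*Step 3: absence of arbitrage.* Write $\nabla$ for the gradient in $y$ and $M:M'=\operatorname{tr}(MM')$. If $q_B^{ij}=\widehat\psi_B^{ij}$ held exactly along the price path, equating the $\mathbb Q$-drifts of the two sides would give
$$c^{ij}=\partial_t\widehat\psi_B^{ij}+\tfrac12\,c:\nabla^2\widehat\psi_B^{ij}.$$
Since $\nabla^2\widehat\psi_B^{ij}$ vanishes at $y=y_B$, this equation can be solved by iteration. We define matrix-valued polynomials in $(t,y)$ by
$$C_0=0,\qquad C^{ij}_{k+1}=\partial_t\widehat\psi_B^{ij}+\tfrac12\,C_k:\nabla^2\widehat\psi_B^{ij},\qquad \widehat c_B=C_N. \tag{3.2}$$
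At no point do we estimate the factors or their number.

## 4. Volatility of Volatility and Leverage Effect Estimators

Because $\widehat c_B$ is a function of prices, we can differentiate it. Define
$$\widehat V_B=F\Big(\frac{\widehat c_B^{11}}{(y^1)^2}\Big),\qquad \widehat{VV}_B=\nabla\widehat V_B^{\top}\,\widehat c_B\,\nabla\widehat V_B,\qquad \widehat{LV}_B=\frac{(\widehat c_B\nabla\widehat V_B)^1}{y^1},$$
with the value zero wherever an expression is undefined. For $\Phi\in\{V,VV,LV\}$, the integrated and spot estimators are
$$\widehat I^{\,n}(\Phi)=\ell\sum_{l=1}^L\widehat\Phi_{B(l)}(s_l,\overline Y_l),\qquad \widehat\Phi^{\,n}_1=\widehat\Phi_{B(L)}(1,\overline Y_L). \tag{4.1}$$

Our main result is the following.

**Theorem 4.1.** *Under Assumptions A and B, for $\Phi\in\{V,VV,LV\}$,*
$$\widehat I^{\,n}(\Phi)-\int_0^1\Phi_t\,dt=O_p\big(\ell_n^{\,1-7/N}\big)\qquad\text{on }\Omega_U.$$
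*In particular, if $\delta_n=1$, $\eta>0$ and $N\ge7/(2\eta)$, the error is $O_p(n^{-1/2+\eta})$.*

For inference on the spot values, let $g_n=\nabla\widehat\Phi_{B(L)}(1,\overline Y_{L-1})$ and
$$\widehat{\mathrm{AVar}}_n=g_n^\top\Big(\frac13\widehat c_{B(L)}(1,\overline Y_{L-1})+\frac{1}{2k_n(k_n-1)\ell_n}\sum_{i=n-k_n+2}^n(\widehat Y_i-\widehat Y_{i-1})(\widehat Y_i-\widehat Y_{i-1})^\top\Big)g_n .$$

**Theorem 4.2.** *Under Assumptions A and B, $\widehat\Phi^{\,n}_1-\Phi_1=O_p(\sqrt{\ell_n})$ on $\Omega_U$. If in addition $k_n\to\infty$, then on $\Omega_U\cap\{\Gamma_1^\Phi>0\}$,*
$$\frac{\widehat\Phi^{\,n}_1-\Phi_1}{\sqrt{\ell_n\widehat{\mathrm{AVar}}_n}}\ \xrightarrow{\ \mathcal L-s\ }\ N(0,1),$$
*where the convergence is $\mathcal F$-stable and the limit is independent of $\mathcal F$.*

The next theorem shows that knowledge of the model would not improve either exponent.

**Theorem 4.3.** *Let Assumptions A and B hold with $\zeta$ the identity and $\epsilon_i$ standard normal. Suppose that $Z_0$ is deterministic and that (2.1) holds on $[0,1]$, with coefficients that are smooth on $[0,1]\times\mathbb R^d$ and have bounded derivatives. Suppose also that $\mathbb P(\Omega_U\cap\{\Gamma^\Phi_1>0\})>0$. Then no estimator of $\int_0^1\Phi_t\,dt$ has error $o_p(\ell_n)$ on $\Omega_U$, and no estimator of $\Phi_1$ has error $o_p(\sqrt{\ell_n})$ on $\Omega_U$. This includes estimators that depend on $b$, $a_i$, $G$ and $Z_0$.*

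**Remark 4.4.** If $\delta_n=n^{-\gamma}$ with $\gamma\in(0,1]$, the rate in Theorem 4.1 is $n^{(1+\gamma)/2-\eta}$ for large $N$. For small $\eta$, this is faster than the rate $n^{1/2}$ of a realized variance computed from $n$ exact observations of $V$.

**Remark 4.5.** The integrated $\mathbb Q$-drift of $V$ can be estimated by using $\partial_t\widehat V_B+\frac12\widehat c_B:\nabla^2\widehat V_B$ in (4.1). The proof of Theorem 4.1 shows that the error is $O_p(\ell_n^{1-8/N})$.

Table 1 compares the rates. The earlier estimators listed there need no factor structure, so they apply to models that we do not cover.

**Table 1: Rates of convergence with noisy data**

| Estimand | Data | Rate | Source |
|---|---|---|---|
| Integrated variance | returns | $n^{1/4}$ | Jacod et al. (2009) |
| Integrated $LV$ | returns | $n^{1/8}$ | Aït-Sahalia et al. (2017) |
| Integrated $VV$ | returns | $n^{1/8}$ | Li et al. (2022) |
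| Spot $VV$, $LV$ | options with vanishing tenor and strike mesh | slower than $n^{1/4}$ | Chong and Todorov (2024) |
| Integrated $V$, $VV$, $LV$ | fixed free option panel | $n^{1/2-\eta}$ | Theorem 4.1 |
| Spot $V$, $VV$, $LV$ | fixed free option panel | $n^{1/4}$ | Theorem 4.2 |

## 5. Free Option Panels

We now show that ordinary puts supply the curvature required by Assumption A.

**Assumption C.** Equation (2.1) holds for all $t\ge0$ with $Z^1=x$. Its coefficients do not depend on $t$ and are smooth on $\mathbb R^d$, with bounded derivatives of every positive order. The function $\sigma^2=\sum_i(a_i^1)^2$ is bounded and bounded away from zero, and $b^1=-\sigma^2/2$.

Let $\mathcal L$ be the generator of $Z$. Call a point $z$ *regular* if $\Lambda=0$ is the only operator $\Lambda=\sum_{1\le|\alpha|\le2}\lambda_\alpha\partial^\alpha$ such that $\Lambda\mathcal L^kf(z)=0$ for all $k\ge0$ and all smooth functions $f$ of $x$ alone.

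**Theorem 5.1.** *Let Assumption C hold and let $K\subset\mathbb R^d$ be compact.*

*(a) Suppose all points of $K$ are regular. Then there are $t_0>0$, a neighborhood $U$ of $K$ and finitely many European puts expiring after $t_0$ such that the pricing map of the asset and these puts is smooth and free on $[0,t_0]\times U$. If, in addition, the coefficients are bounded and $\sum_ia_ia_i^\top$ is uniformly positive definite, one can take $t_0=1$ and choose all maturities in any given nonempty open subinterval of $(1,\infty)$.*

*(b) If $d=2$, every point at which $\sigma^2$ has a nonzero derivative in the second coordinate is regular.*

*(c) Let $d$ be arbitrary and let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near $K$. Replace each $a_i^1$ by $e^{\chi w}a_i^1$ and adjust $b^1$ accordingly, where $w$ is a polynomial of degree at most $d^2+5d+2$. For Lebesgue-almost every $w$, all points of $K$ are regular.*

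The length of the observation interval plays no role in Section 4. If $t_0<1$ in part (a), time homogeneity allows us to roll the panel over finitely many times and add up the integrated estimates. Neither the strikes nor the maturities depend on $n$.

## 6. Price Jumps

If $Y$ can jump under $\mathbb Q$, an unknown compensator enters Step 3. For jumps in the asset price, a change of numéraire removes this term. In this section $Z$ consists of the factors that drive volatility and the jump distribution, and $LV$ refers to the continuous part of $x$.

**Assumption D.** The process $Z$ solves (2.1), with coefficients that are smooth on $[0,1]\times U$.

1. Under $\mathbb Q$,
$$dx_t=\alpha_t\,dt+\sigma(t,Z_t)\,dW^1_t+\int\upsilon(t,e)\,\mathfrak p(dt,de).$$
Here $\alpha$ is locally bounded, $\sigma$ is smooth and positive on $[0,1]\times U$, and $\mathfrak p$ is a Poisson measure with intensity $dt\,\lambda(de)$. For a known $\beta\in(0,1)$, the predictable function $|\upsilon(t,e)|^\beta\wedge1$ is bounded by deterministic $\lambda$-integrable functions of $e$ along a localizing sequence.

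2. For two distinct powers $p\in\{p_1,p_2\}$ and maturities $1<T_0<\dots<T_m$, the prices of the power claims satisfy
$$\Pi^{p,j}_t=\mathbb E^{\mathbb Q}[e^{px_{T_j}}\mid\mathcal F_t]=e^{px_t}\varphi^{p,j}(t,Z_t).$$
On $[0,1]\times U$, the $\varphi^{p,j}$ are smooth and positive, and $G^p=(\varphi^{p,j}/\varphi^{p,0})_{j=1}^m$ is free.

3. The values $x_{i\Delta_n}$, $0\le i\le n$, are observed exactly. The $\Pi^{p,j}$ are observed as in Assumption B with $\delta_n=1$.

Power claims are portfolios of calls and puts (Carr and Madan, 2001). They are the real analogues of the characteristic function portfolios of Chong and Todorov (2024). We assume that they are observed with centered errors, so we do not treat the bias caused by a discrete strike grid.

For each $p$, compute $\widehat c_B$ as in Section 3 from the ratios of local averages
$$\overline Y_l=\big(\overline\Pi{}^{p,j}_l/\overline\Pi{}^{p,0}_l\big)_{j=1}^m.$$
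Fix $\varpi\in(1/(4-2\beta),1/2)$ and write $\Delta_i^nx=x_{i\Delta_n}-x_{(i-1)\Delta_n}$. Consider the two series
$$\overline f_l=\frac1\ell\sum_{i:\,i\Delta_n\in(s_{l-1},s_l]}(\Delta_i^nx)^2\mathbf 1_{\{|\Delta^n_ix|\le\Delta_n^\varpi\}}\qquad\text{and}\qquad \overline f_l=\log\overline\Pi{}^{p,0}_l-p\,\overline x_l .$$
For each series, minimize
$$\max_{l'\in B}\Big|\ell\sum_{l\in B,\;l\le l'}\big(\overline f_l-\psi(s_l,\overline Y_l)\big)\Big|+r^{N-1}|\psi| \tag{6.1}$$
over $\psi\in\mathcal P_B$, and call the solutions $\widehat\sigma^2_B$ and $\widehat u_B$, respectively. Put $\widehat V_B=F(\widehat\sigma_B^2)$, define $\widehat{VV}_B$ as before, and let
$$\widehat\Theta^p_B=\partial_t\widehat V_B+\tfrac12\widehat c_B:\nabla^2\widehat V_B-\nabla\widehat u_B^\top\,\widehat c_B\,\nabla\widehat V_B .$$
We estimate $V$ and $VV$ by (4.1), using either power. To estimate $LV$, we apply (4.1) to $\widehat\Theta^{p_1}$ and $\widehat\Theta^{p_2}$, subtract the second result from the first, and divide by $p_1-p_2$. Measuring leverage by comparing two numéraires is related to the comparison of gamma and variance swaps in Fukasawa (2014).

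**Theorem 6.1.** *Under Assumption D, on $\Omega_U$, the integrated estimators of $V$, $VV$ and $LV$ have error $O_p(n^{-1/2+3/N})$, and the spot estimators have error $O_p(n^{-1/4})$.*

**Remark 6.2.** Parts 1 and 2 of Assumption D hold in the model simulated by Chong and Todorov (2024), a Heston model with variance $v$ and price jump intensity proportional to $v$. Take $Z=v$, $U=(0,\infty)$, $m=2$ and $p_1,p_2\in(0,1)$. Then
$$\varphi^{p,j}=\exp\{h_0(T_j-t)+h_1(T_j-t)v\},$$
where $h_1$ solves a scalar autonomous Riccati equation with $h_1'(0)<0$ and is therefore strictly decreasing. The numbers $e_j=h_1(T_j-t)-h_1(T_0-t)$, $j=1,2$, are thus distinct and nonzero. The determinant of $(\partial_vG^p,\partial_v^2G^p)$ is a positive multiple of $e_1e_2(e_2-e_1)\neq0$. Three maturities suffice.

## 7. Conclusion

In smooth diffusive factor models, a free panel of options with fixed maturities turns the measurement of volatility dynamics into a regression problem for price levels. Integrated volatility, volatility of volatility and leverage then have the same optimal exponent $1/2$, even when the noise does not vanish.

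The results hold for each fixed model. The constants deteriorate as the panel comes close to violating the rank condition, and the polynomial degrees we use are high, so we make no claim about finite samples. We have not determined whether the factor $n^\eta$ can be removed, and we give no limit distribution for the integrated estimators. Volatility jumps and rough volatility remain outside the analysis.

## Appendix A. High-Frequency Bounds for Smooth Functions of the State

Since $\mathbb P$ and $\mathbb Q$ are equivalent, orders in probability and stable convergence may be proved under $\mathbb Q$. It suffices to argue on $\Omega_K=\{Z_t\in K\text{ for all }t\le1\}$ for a compact $K\subset U$. We multiply the coefficients and all functions of $(t,z)$ by a cutoff equal to one near $[0,1]\times K$, and we replace $Z$ by the solution of the modified equation. This changes nothing on $\Omega_K$.

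"With high probability" means outside a subset of $\Omega_K$ whose probability tends to zero. Constants $C$ are deterministic and do not depend on $n$ or $B$. We set $J_B=[t_B,t_B+3r^2]\cap[0,1]$.

Our fitted functions depend on the data, so we need bounds that hold for all smooth functions at once.

**Lemma A.1.** *Let $\mathcal N$ be a random seminorm on $C_c^\infty(\mathbb R^D)$ that is pathwise continuous for the $C^\nu$ norm. Suppose that $\|\mathcal N(f)\|_{L^p}\le\varepsilon\|f\|_{C^\nu}$ for some $p\ge1$ and every deterministic $f$. Then for each compact set there is a random variable $\xi$ with $\|\xi\|_{L^p}\le C\varepsilon$ such that $\mathcal N(f)\le\xi\|f\|_{C^{\nu+D+1}}$ simultaneously for all $f$ supported in that set.*

*Proof.* Take a cutoff $\chi$ equal to one on the set, and the trigonometric basis $(e_k)_{k\in\mathbb Z^D}$ of a cube containing the support of $\chi$. Then $f=\sum_kf_k\chi e_k$ in $C^\nu$, with $|f_k|\le C(1+|k|)^{-\nu-D-1}\|f\|_{C^{\nu+D+1}}$. Take $\xi=C\sum_k(1+|k|)^{-\nu-D-1}\mathcal N(\chi e_k)$. ∎

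The next lemma shows that time integrals of functions of prices can be estimated with error of order $\ell$.

**Lemma A.2.** *Let $X$ be an $\mathbb R^m$-valued Itô semimartingale that, after localization, has bounded drift, diffusion coefficient, jumps and jump variance rate. Let $X$ be observed as in Assumption B. For each compact subset of $\mathbb R^{1+m}$ there is a tight sequence $\xi_n$ such that*
$$\Big|\ell\sum_{l=j+1}^{j'}f(s_l,\overline X_l)-\int_{s_j}^{s_{j'}}f(t,X_t)\,dt\Big|\le\xi_n\,\ell\,\|f\|_{C^{m+4}} \tag{A.1}$$
*for all $0\le j<j'\le L$ and all smooth $f$ supported in that set.*

*Proof.* Localize so that $\zeta$ is also bounded, and take a deterministic $f$ with $\|f\|_{C^2}\le1$. Since $\delta_n/k_n\le\ell$, we have $\mathbb E|\overline X_l-X_{s_{l-1}}|^2\le C\ell$. Taylor expansion at $(s_{l-1},X_{s_{l-1}})$ shows that the $l$th block contributes
$$\nabla f(s_{l-1},X_{s_{l-1}})\cdot\sum_{i:\,i\Delta_n\in(s_{l-1},s_l]}\Big(\Delta_n\sqrt{\delta_n}\,\zeta_{i\Delta_n}\epsilon_i+\int_{(i-1)\Delta_n}^{i\Delta_n}\big(t-(i-1)\Delta_n\big)\,dX_t\Big),$$
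plus a remainder of $L^1$ norm at most $C\ell^2$.

The partial sums of the noise terms form a martingale given $\mathcal F$. By Doob's inequality, their maximum has $L^2$ norm at most $C\sqrt{\delta_n\Delta_n}\le C\ell$. The $dX$ terms add up to a stochastic integral whose predictable integrand is bounded by $C\Delta_n$, so their maximum has $L^2$ norm at most $C\Delta_n\le C\ell$. Hence the maximum over $j,j'$ of the left side of (A.1) has expectation at most $C\ell$. Apply Lemma A.1. ∎

For smooth $H(t,z)$, define
$$D_0H=\partial_tH+b\cdot\partial_zH+\tfrac12\sum_ia_ia_i^\top:\partial_z^2H,\qquad D_iH=a_i\cdot\partial_zH\quad(1\le i\le d').$$
For a word $I=(i_1,\dots,i_k)$ with letters in $\{0,\dots,d'\}$, let $|I|$ be its length plus its number of zeros. With $W^0_t=t$, put
$$D_I=D_{i_1}\cdots D_{i_k},\qquad W^I_{s,t}=\int_{s<t_1<\dots<t_k<t}dW^{i_1}_{t_1}\cdots dW^{i_k}_{t_k}.$$
For the empty word, $D_I$ is the identity and $W^I=1$.

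The following fact is due to Kusuoka and Stroock (1985), who prove a stronger bound. We include a short proof of the version we need.

**Lemma A.3.** *For $M\in\mathbb N$, let*
$$\mu=\inf_{\sum\theta_I^2=1}\ \sup_{t\le1}\Big|\sum_{|I|\le M}\theta_IW^I_{0,t}\Big|.$$
*Then $\mathbb Q(\mu<\varepsilon)=O(\varepsilon^p)$ as $\varepsilon\to0$, for every $p$.*

*Proof.* Write $\mathbf w_{s,t}=(W^I_{s,t})_{|I|\le M}\in\mathbb R^D$. By Blumenthal's law, the space $\bigcap_{u>0}\operatorname{span}\{\mathbf w_{0,t}:t\le u\}$ is deterministic. If $\theta$ is orthogonal to it, then $\theta\cdot\mathbf w_{0,t}=0$ up to a positive stopping time. The initial value, drift and diffusion coefficients of this process must then vanish. These coefficients are linear combinations of shorter iterated integrals, so induction gives $\theta=0$.

Consequently, there are rational times for which $\det(\mathbf w_{0,t_1},\dots,\mathbf w_{0,t_D})$ is not almost surely zero. This determinant lies in a finite sum of Wiener chaoses. By the dimension-free inequality of Carbery and Wright (2001), a nonzero element $\xi$ of the chaoses of order at most $j$ satisfies $\mathbb Q(|\xi|\le\varepsilon)\le C\varepsilon^{1/j}$. The smallest singular value of a $D\times D$ matrix is at least its absolute determinant divided by the $(D-1)$th power of its norm, and here the norm has all moments. Thus $\mathbb Q(\mu<\varepsilon)\le C\varepsilon^{\gamma}$ for some $\gamma>0$.

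Chen's identity gives $\mathbf w_{0,t}=A_s\mathbf w_{s,t}$, where $A_s$ is triangular with unit diagonal and its entries are iterated integrals. Hence $\|A_s^{-1}\|$ has all moments. Splitting $[0,1]$ into $k$ equal parts and rescaling, we obtain
$$\mu\ge k^{-M/2}\max_{0\le j<k}\frac{\mu_j}{\|A_{j/k}^{-1}\|},$$
with independent copies $\mu_j$ of $\mu$. Therefore
$$\mathbb Q(\mu<\varepsilon^2)\le(C\varepsilon^\gamma)^k+\mathbb Q\Big(\max_j\|A_{j/k}^{-1}\|>k^{-M/2}/\varepsilon\Big).$$
Since $k$ is arbitrary, the claim follows. ∎

The next inequality is the main tool. What matters is that the loss $r^{-3}$ does not grow with $N$.

**Lemma A.4.** *There is an integer $\nu$ such that, with high probability, for all windows $B$, all words with $|I|\le N$ and all smooth $H$ supported in a fixed compact set,*
$$\sup_{t\in J_B}|D_IH(t,Z_t)|\le Cr^{-|I|}\big(r^{-3}S_B(H)+r^N\|H\|_{C^\nu}\big),$$
*where $S_B(H)=\sup_{t\in[t_B,t_B+r^2]}\big|\int_{t_B}^tH(s,Z_s)\,ds\big|$.*

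*Proof.* For $M\le N$, repeated use of Itô's formula gives
$$H(t,Z_t)=\sum_{|I|\le M}D_IH(t_B,Z_{t_B})W^I_{t_B,t}+R^M_t(H). \tag{A.2}$$
The remainder is a finite sum of iterated integrals of $D_IH(s,Z_s)$ with $|I|\in\{M+1,M+2\}$. Hence, for every $p$,
$$\Big\|\sup_{t\in J_B}|R^M_t(H)|\Big\|_{L^p}\le C_pr^{M+1}\|H\|_{C^{M+2}}.$$

There are at most $r^{-2}$ windows. Lemmas A.1 and A.3, Brownian scaling and Markov's inequality with large $p$ therefore show that, with high probability, the following bounds hold in every window. For some $\nu_0$, all $H$, all $M\le N$ and all $|I|\le N$,
$$\sup_{J_B}|R^M_t(H)|\le r^{M+2/3}\|H\|_{C^{\nu_0}},\qquad \sup_{J_B}|W^I_{t_B,t}|\le r^{|I|-1/3}.$$
For all real coefficients $\theta_I$,
$$\max_{|I|\le N+2}r^{|I|}|\theta_I|\le r^{-1/3}\sup_{t\in[t_B,t_B+r^2]}\Big|\sum_{|I|\le N+2}\theta_IW^I_{t_B,t}\Big|.$$

Integrate (A.2) over time with $M=N$. This replaces $W^I$ by $W^{(I,0)}$, so the bounds above give
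$$r^{|I|+2}|D_IH(t_B,Z_{t_B})|\le r^{-2/3}\big(S_B(H)+r^{N+3}\|H\|_{C^{\nu_0}}\big),\qquad|I|\le N .$$
Now apply (A.2) to $D_IH$ with $M=N-|I|$, and insert this estimate for each coefficient. The claim follows with $\nu=\nu_0+N$. ∎

## Appendix B. Proofs

We first show that (3.1) has a good candidate solution. This is the only place where freeness is used in the analysis of the estimators.

**Lemma B.1.** *Let $f$ be smooth on $[0,1]\times U$. There are $\rho,C>0$ such that the following holds whenever $t_0\in[0,1]$, $z_0\in K$ and $|y_0-G(t_0,z_0)|\le\rho$. There are polynomials $\psi$ and $\psi^{ij}$ of degree at most $N$ in $(t-t_0,y-y_0)$, with coefficients bounded by $C$, such that $\psi^{ij}$ has no monomial of degree two in $y-y_0$ and*
$$|f(t,z)-\psi(t,y)|+|(y-y_0)^i(y-y_0)^j-\psi^{ij}(t,y)|\le C\big(|t-t_0|+|y-y_0|\big)^{N+1}$$
*for $y=G(t,z)$ and $|t-t_0|+|z-z_0|\le\rho$.*

*Proof.* By compactness, it suffices to work near one point $(t_*,z_*)$. Let $y_*=G(t_*,z_*)$. Since $\partial_zG$ is injective, there is a smooth map $\pi$ near $(t_*,y_*)$ with $\pi(t,G(t,z))=z$. Let $\psi$ be the Taylor polynomial of $f(t,\pi(t,y))$ at $(t_0,y_0)$.

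Next let $R(t,y)=y-G(t,\pi(t,y))$. At $(t_*,y_*)$, the kernel of the Jacobian $\nabla R$ is the range of $\partial_zG$. The functions
$$R^k(t,y)\quad\text{and}\quad R^k(t,y)(y-y_*)^l,\qquad 1\le k,l\le m,$$
vanish when $y=G(t,z)$. We claim that their Hessians in $y$ at $(t_*,y_*)$ span all symmetric matrices.

Let a symmetric matrix $M$ be orthogonal to these Hessians. The second family gives $M\nabla R^k=0$ for all $k$. Hence $M=\partial_zG\,M_0\,\partial_zG^\top$ for a symmetric $d\times d$ matrix $M_0$. Differentiating $R^k(t,G(t,z))=0$ twice in $z$ gives
$$0=M:\nabla^2R^k=-\nabla R^k\cdot(M_0:\partial_z^2G).$$
Thus $M_0:\partial^2_zG$ lies in the range of $\partial_zG$. Freeness forces $M_0=0$, which proves the claim.

Choose functions $R_{(1)},R_{(2)},\dots$ from the two families whose Hessians form a basis. They remain a basis near $(t_*,y_*)$. There are therefore smooth coefficients $\omega_k(t,y_0)$ such that
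$$(y-y_0)^i(y-y_0)^j-\sum_k\omega_k(t,y_0)R_{(k)}(t,y)$$
has zero Hessian in $y$ at $y=y_0$, for every $t$ near $t_*$. Its Taylor polynomial at $(t_0,y_0)$ is the required $\psi^{ij}$. ∎

For a function $f(t,y)$, let $f\circ G$ denote $(t,z)\mapsto f(t,G(t,z))$. We regard $c=\sum_{i\ge1}D_iG\,D_iG^\top$ and $\Phi$ as functions of $(t,z)$. The chain rule gives
$$D_i(f\circ G)=\nabla f\cdot D_iG\quad(i\ge1),\qquad D_0(f\circ G)=\partial_tf+\tfrac12c:\nabla^2f+\nabla f\cdot D_0G. \tag{B.1}$$
The martingale property gives $D_0G(t,Z_t)=0$ up to the exit time from $U$. If a smooth function vanishes along the path, so do its drift and diffusion coefficients. Hence, on $\Omega_K$,
$$D_ID_0G(t,Z_t)=0\qquad\text{for all }I\text{ and }t. \tag{B.2}$$

We write $H_B=\mathcal O(r^\gamma)$ if, with high probability,
$$|D_IH_B(t,Z_t)|\le Cr^{\gamma-|I|}\qquad\text{for all }B,\ t\in J_B,\ |I|\le2 .$$
By the product rules for $D_i$ and $D_0$, this property is preserved under multiplication by functions that are uniformly bounded, together with their derivatives, near the path.

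**Proposition B.2.** *With high probability, the coefficients of all $\widehat c_B$ are bounded by a constant. Moreover, $\widehat c_B\circ G-c=\mathcal O(r^{N-6})$.*

*Proof.* We use only two properties of the local averages. The first is (A.1) for $Y$. The second is
$$\max_l|\overline Y_l-Y_{s_{l-1}}|=O_p(\ell^{1/4}), \tag{B.3}$$
which holds because, after localization, each of the at most $1/\ell$ terms has fourth moment $O(\ell^2)$. By (B.3) and the Hölder continuity of $Z$, with high probability,
$$|t-t_B|+|Z_t-Z_{t_B}|+|Y_t-y_B|\le r^{N/(N+1)}\qquad\text{for all }B\text{ and }t\in J_B. \tag{B.4}$$
All $Y_t$ and $\overline Y_l$ then lie in a fixed ball, so (A.1) applies to polynomials after a cutoff.

*The fit.* Lemma B.1 and (B.4) give $\psi^{ij}\in\mathcal P^0_B$ with $|\psi^{ij}|\le C$ and $|(q_B^{ij}-\psi^{ij})(t,Y_t)|\le Cr^N$ on $J_B$. Since $\ell=r^N$, inequality (A.1) yields
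$$\|q_B^{ij}-\psi^{ij}\|_B\le C(1+\xi_n)r^N\le r^{N-1}$$
with high probability. The minimum in (3.1) is therefore at most $Cr^{N-1}$. It follows that
$$|\widehat\psi_B^{ij}|\le C,\qquad\|q_B^{ij}-\widehat\psi_B^{ij}\|_B\le Cr^{N-1}.$$
The first bound and (3.2) prove the first assertion.

Let $E^{ij}=(q_B^{ij}-\widehat\psi_B^{ij})\circ G$. The second bound and (A.1) give $S_B(E^{ij})\le Cr^{N-1}$, since times between consecutive points $s_l$ add at most $C\ell$. Lemma A.4 now yields
$$\sup_{t\in J_B}|D_IE^{ij}(t,Z_t)|\le Cr^{N-4-|I|},\qquad|I|\le N. \tag{B.5}$$

*The iteration.* Define the linear map $(\mathcal AM)^{ij}=\frac12M:\nabla^2\widehat\psi_B^{ij}$. We have $\frac12c:\nabla^2q^{ij}_B=c^{ij}$. Thus (B.1), (B.2) and (B.5) show that, at $y=G(t,z)$,
$$c=\partial_t\widehat\psi_B+\mathcal Ac+e,\qquad e=\mathcal O(r^{N-6}).$$
Subtracting (3.2) and iterating gives
$$c-\widehat c_B\circ G=\mathcal A^Nc+\sum_{k=0}^{N-1}\mathcal A^ke .$$
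The sum is $\mathcal O(r^{N-6})$. Because $\widehat\psi_B^{ij}\in\mathcal P_B^0$, every monomial in the entries of $\mathcal A^N$ has degree at least $N$ in $y-y_B$. By (B.4), these entries and their first two derivatives are at most $Cr^{N(N-2)/(N+1)}\le Cr^{N-3}$ along the path. Hence $\mathcal A^Nc=\mathcal O(r^{N-6})$ as well. ∎

**Proof of Theorem 4.1.** On $\Omega_K$, the processes $c^{11}$ and $Y^1$ are bounded away from zero. By Proposition B.2, with high probability, the functions $\widehat V_B$, $\widehat{VV}_B$ and $\widehat{LV}_B$ are therefore smooth on a ball of fixed radius around $(t_B,y_B)$. Their derivatives of each order are uniformly bounded there.

Near the path, $\widehat V_B\circ G-V$ equals $(\widehat c_B\circ G-c)^{11}$ times a function with bounded derivatives. Hence $\widehat V_B\circ G-V=\mathcal O(r^{N-6})$. By (B.1),
$$\widehat{VV}_B\circ G=\sum_{i\ge1}\big(D_i(\widehat V_B\circ G)\big)^2+\mathcal O(r^{N-6}),$$
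$$\widehat{LV}_B\circ G=\sum_{i\ge1}(D_i\log G^1)\,D_i(\widehat V_B\circ G)+\mathcal O(r^{N-6}).$$
The same sums with $V$ in place of $\widehat V_B\circ G$ equal $VV$ and $LV$. Thus, with high probability, for $t\in J_B$ and $i\ge1$,
$$|\widehat\Phi_B(t,Y_t)-\Phi_t|\le Cr^{N-7},\qquad|D_i(\widehat\Phi_B\circ G-\Phi)(t,Z_t)|\le Cr^{N-8}. \tag{B.6}$$

Apply (A.1) in each window to a cutoff of $\widehat\Phi_B$. There are at most $r^{-2}$ windows, and $[0,s_0]$ has length less than $\ell$. The total error is
$$O_p(r^{N-7})+O_p(r^{-2}\ell)+O_p(\ell)=O_p(\ell^{1-7/N}).$$

For Remark 4.5, equations (B.1) and (B.2) show that $\partial_t\widehat V_B+\frac12\widehat c_B:\nabla^2\widehat V_B$ differs from $D_0V$ by at most $Cr^{N-8}$ along the path. The last step is unchanged. ∎

**Proof of Theorem 4.2.** Since $N\ge15$, we have $r^{N-7}=o(\sqrt\ell)$. Both $\overline Y_L-Y_1$ and $\overline Y_{L-1}-Y_1$ are $O_p(\sqrt\ell)$. By (B.6) and Taylor's formula,
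$$\widehat\Phi_1^{\,n}-\Phi_1=g_n\cdot(\overline Y_L-Y_1)+o_p(\sqrt\ell),\qquad g_n=O_p(1).$$
This proves the rate.

Now let $k_n\to\infty$, so that $\delta_n/(k_n\ell)\to1$ and $\Delta_n/\delta_n\to0$. Let $\Sigma_t$ be the matrix with columns $D_iG(t,Z_t)$, $i\ge1$. By continuity of $\Sigma$ and $\zeta$,
$$\ell^{-1/2}(\overline Y_L-Y_1)=3^{-1/2}\Sigma_{1-\ell}\,\xi'_n+\zeta_{1-\ell}\,\xi''_n+o_p(1),$$
where
$$\xi'_n=\frac{\sqrt3}{k_n\sqrt\ell}\sum_{i>n-k_n}(W_{i\Delta_n}-W_1),\qquad\xi_n''=\frac1{\sqrt{k_n}}\sum_{i>n-k_n}\epsilon_i .$$
The vector $(\xi_n',\xi_n'')$ is asymptotically standard normal. It is independent of $\mathcal G_n=\mathcal F_{1-\ell}\vee\sigma(\epsilon_i:i\le n-k_n)$. The vector $g_n$ is $\mathcal G_n$-measurable because the last block was not used in (3.1).

Proposition B.2 and the law of large numbers give
$$\widehat{\mathrm{AVar}}_n=g_n^\top(c_1/3+\zeta_1\zeta_1^\top)g_n+o_p(1).$$
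By (B.6), $g_n^\top c_1g_n\to\Gamma_1^\Phi$ in probability. On $\{\Gamma^\Phi_1>0\}$, the studentized error therefore equals $T_n+o_p(1)$, where $T_n$ is the inner product of $(\xi'_n,\xi''_n)$ with a $\mathcal G_n$-measurable unit vector.

Characteristic functions converge locally uniformly, so $\mathbb E[e^{iuT_n}\mid\mathcal G_n]\to e^{-u^2/2}$. This gives stable convergence with respect to each $\mathcal F_s$, $s<1$, and hence with respect to $\mathcal F_{1-}$. It extends to $\mathcal F$ because $T_n$ is measurable with respect to $\mathcal F_{1-}$ and the independent variables $\epsilon_i$. ∎

**Proof of Theorem 4.3.** Under $\mathbb Q$, the target is a function $\vartheta(W)$, and on $\Omega_U$ the data are a function of $(W,\epsilon)$. Suppose an estimator has error $o_p(\rho_n)$ on $\Omega_U$.

Let $W'=W+\int_0^\cdot u_n(s)\,ds$, with deterministic $u_n$ bounded in $L^2$. Let $Z'$ and $Y'$ be the corresponding state and prices. We will choose $u_n$ so that $\sup_t|Z_t'-Z_t|\to0$ in probability. Define
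$$\mu_i=\delta_n^{-1/2}(Y'_{i\Delta_n}-Y_{i\Delta_n})$$
if both paths stay in $U$, and $\mu_i=0$ otherwise. Our choices will also give $\sum_i|\mu_i|^2=O_p(1)$.

The law of $(W',\epsilon)$ is contiguous to that of $(W,\epsilon)$ by the Cameron–Martin theorem. So is the law of $(W,\epsilon+\mu)$, since given $W$ it is a Gaussian shift of tight norm. On $\Omega_U$, these two pairs generate the same data with probability tending to one. The estimator is then within $o_p(\rho_n)$ of both targets, so
$$\vartheta(W')-\vartheta(W)=o_p(\rho_n)\qquad\text{on }\Omega_U. \tag{B.7}$$

*Spot value.* Take $\rho_n=\sqrt\ell$ and $u_n=\ell^{-1/2}\mathbf 1_{[1-\ell,1]}$ in coordinate $j$. Then $Z'=Z$ up to time $1-\ell$, and $\sup_t|Z'_t-Z_t|=O_p(\sqrt\ell)$. Hence $\sum|\mu_i|^2=O_p(k_n\ell/\delta_n)=O_p(1)$. Moreover,
$$\ell^{-1/2}(Z_1'-Z_1)\to a_j(1,Z_1)$$
in probability. Thus (B.7) implies $D_j\Phi(1,Z_1)=0$ almost surely on $\Omega_U$.

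*Integral.* Take $\rho_n=\ell$ and $u_n=\ell\,\mathbf 1_{[s,1]}$ in coordinate $j$, with $s<1$ rational. By differentiability of solutions in a parameter, $\ell^{-1}(Z'_t-Z_t)$ converges in probability, uniformly in $t\ge s$, to
$$\int_s^t\mathcal J_t\mathcal J_v^{-1}a_j(v,Z_v)\,dv,$$
where $\mathcal J$ is the Jacobian of the flow. Hence $\sum|\mu_i|^2=O_p(n\ell^2/\delta_n)=O_p(1)$. Now (B.7) gives
$$\int_s^1\!\!\int_s^t\partial_z\Phi(t,Z_t)\cdot\mathcal J_t\mathcal J_v^{-1}a_j(v,Z_v)\,dv\,dt=0\qquad\text{a.s. on }\Omega_U .$$
Dividing by $(1-s)^2/2$ and letting $s\uparrow1$, we again obtain $D_j\Phi(1,Z_1)=0$.

In both cases $j\ge1$ is arbitrary. So $\Gamma_1^\Phi=\sum_{j\ge1}(D_j\Phi(1,Z_1))^2=0$ almost surely on $\Omega_U$, contrary to the assumption. ∎

**Proof of Theorem 5.1.** *(a)* Let $P_\tau$ be the semigroup of $Z$. We first show that put prices are smooth. The linear equation for the Malliavin derivative gives
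$$\|\mathcal D^i_sx_\tau-a_i^1(Z_s)\|_{L^p}\le C_p\sqrt{\tau-s},$$
locally uniformly in $\tau$ and in the starting point $z$. For $\varepsilon\le\tau$, the Malliavin variance of $x_\tau$ is therefore at least $\frac12\varepsilon\inf\sigma^2$ minus a variable of $L^p$ norm $O(\varepsilon^2)$. Hence it has negative moments of all orders.

Integration by parts (Nualart, 2006, Proposition 2.1.4) then gives
$$|\partial_z^\alpha P_\tau f(z)|\le C_\alpha\|f\|_\infty$$
for $f\in C_b^\infty$ depending on $x$ alone, locally uniformly in $\tau>0$ and $z$. The equation $\partial_\tau P_\tau f=\mathcal LP_\tau f$ gives the same bound for derivatives involving $\tau$. A put payoff is a uniform limit of such $f$. Its price is therefore smooth, and all derivatives depend continuously on the payoff in the supremum norm.

Suppose that $\Lambda$ annihilates all put prices, for all strikes and tenors, at a point $z\in K$. Every $f\in C^\infty_c(\mathbb R)$ is a uniform limit of finite portfolios of puts, by linear interpolation in $e^x$. Thus $\Lambda P_\tau f(z)=0$ for all $\tau>0$. By Dynkin's formula, for every $M$,
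$$\Lambda P_\tau f(z)=\sum_{k\le M}\frac{\tau^k}{k!}\Lambda\mathcal L^kf(z)+O(\tau^{M+1}).$$
Hence all $\Lambda\mathcal L^kf(z)$ vanish. By locality this extends to all smooth $f$, and regularity gives $\Lambda=0$.

The space of operators $\Lambda$ is finite-dimensional, so finitely many puts are already free at $z$. Freeness is an open condition and is preserved when instruments are added. Compactness of $K$ gives the first assertion.

In the bounded uniformly elliptic case, $P_\tau$ is an analytic semigroup on the bounded uniformly continuous functions (Lunardi, 1995, Section 3.1). Moreover, $g\mapsto\Lambda P_\varepsilon g(z)$ is a bounded functional on that space for each $\varepsilon>0$. Thus $\tau\mapsto\Lambda P_\tau f(z)$ is real analytic on $(0,\infty)$. If it vanishes on an interval, it vanishes everywhere. The preceding argument then applies at each point of $[0,1]\times K$ with maturities in the prescribed interval, and compactness gives the second assertion.

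*(b)* Regularity does not depend on the choice of coordinates, so we use $(x,v)$ with $v=\sigma^2$ near the point $(x_0,v_0)$. Let $A=\frac12(\partial_x^2-\partial_x)$. Then
$$\mathcal Lf=vAf,\qquad\mathcal L^2f=v^2A^2f+g_1Af+g_2(Af)',$$
where $g_1$ and $g_2$ are smooth and do not depend on $f$. Write
$$\Lambda=\lambda_1\partial_x+\lambda_2\partial_x^2+\lambda_3\partial_v+\lambda_4\partial_x\partial_v+\lambda_5\partial_v^2.$$
The equations $\Lambda f=0$ give $\lambda_1=\lambda_2=0$. The equations $\Lambda\mathcal Lf=\lambda_3Af+\lambda_4(Af)'=0$ then give $\lambda_3=\lambda_4=0$. Finally, $f=(x-x_0)^4$ gives $\Lambda\mathcal L^2f=12\lambda_5=0$.

*(c)* Let $D=d(d+3)/2$ and $M=D+d$, so that $w$ has degree at most $2M+2$. For the perturbed model, form the $D\times M$ matrix
$$\Xi(w,z)=\big(\partial^\alpha\mathcal L^k\sigma^2(z)\big)_{1\le|\alpha|\le2,\ 1\le k\le M}.$$
Since $\mathcal Lx=-\sigma^2/2$, the point $z$ is regular if this matrix has rank $D$.

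Fix $z$ in the interior of $\{\chi=1\}$, and split $w$ into homogeneous parts $w_0,\dots,w_{2M+2}$ about $z$. Let $\mathcal L_0$ be the second-order part of $\mathcal L$ with coefficients frozen at $z$. For $j\in\{1,2\}$, the $j$th derivatives of $\mathcal L^k\sigma^2$ involve at most $2k+j$ derivatives of $\sigma^2$ and at most $2k+j-2$ derivatives of the coefficients of $\mathcal L$. At $z$ they therefore equal
$$2\sigma^2(z)\,\partial^j\mathcal L_0^kw_{2k+j}+\text{a function of }(w_0,\dots,w_{2k+j-1}).$$

The operator $\mathcal L_0^k$ maps homogeneous polynomials of degree $2k+j$ onto those of degree $j$. Indeed, for the inner product $\langle f,g\rangle=f(\partial)g(0)$, its adjoint is multiplication by a nonzero polynomial, which is injective. The degrees $2k+j$ are distinct. So the derivative of $\Xi$ in $w$ is block triangular with surjective diagonal blocks, and $\Xi$ is a submersion.

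The matrices of rank below $D$ form a finite union of manifolds of codimension at least $M-D+1=d+1$. Their preimage under $\Xi$ has dimension smaller than that of the space of polynomials $w$. Its projection onto that space has Lebesgue measure zero. ∎

**Proof of Theorem 6.1.** Fix $p$, and let $\mathbb Q^p$ have density proportional to $\Pi_1^{p,0}$ with respect to $\mathbb Q$. Then
$$Y_t=(\Pi_t^{p,j}/\Pi_t^{p,0})_{j=1}^m=G^p(t,Z_t)$$
is a $\mathbb Q^p$-martingale. Put $u=\log\varphi^{p,0}$. By Girsanov's theorem, up to its exit from $U$, the process $Z$ solves an equation of the form (2.1) with smooth coefficients under $\mathbb Q^p$. The operators $D_i$, $i\ge1$, are unchanged, and $D_0$ becomes
$$D_0^p=D_0+p\,\sigma D_1+\sum_{i\ge1}(D_iu)D_i .$$
Thus Assumption A holds under $\mathbb Q^p$. Since $LV=\sigma D_1V$,
$$\Theta^p:=D_0^pV-\sum_{i\ge1}D_iu\,D_iV=D_0V+p\,LV. \tag{B.8}$$

We next check the required properties of the data. They are statements in probability, so we may verify them under $\mathbb Q$. Apply Lemma A.2 to $X=(x,\Pi^{p,0},\dots,\Pi^{p,m})$, stopped when $Z$ leaves $K$. Outside an event of arbitrarily small probability, $X$ and its local averages lie in a compact box on which $\Pi^{p,0}>0$. Ratios and logarithms are smooth there, so (A.1) holds for $Y$ and $\overline Y_l$, with a norm of higher order.

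Without noise, $\overline Y_l$ is a convex combination of the values of $Y$ in block $l$. The averaged noise is $O_p(\ell^{1/4})$ uniformly in $l$. Hence (B.3) holds, and Proposition B.2 applies under $\mathbb Q^p$.

For $f=\sigma^2$ and $f=u$, the corresponding series $\overline f_l$ satisfies
$$\max_j\Big|\ell\sum_{l\le j}\overline f_l-\int_{s_0}^{s_j}f(t,Z_t)\,dt\Big|=O_p(\ell).$$
For $u$, this is (A.1). For $\sigma^2$, it follows from the functional central limit theorem for truncated realized variance (Jacod and Protter, 2012, Section 13.2). Under part 1 of Assumption D and with our choice of $\varpi$, that theorem gives an error $O_p(n^{-1/2})$ uniformly in time.

Compare the minimizer of (6.1) with the polynomial $\psi$ of Lemma B.1. As in the proof of Proposition B.2, with high probability the minimum is at most $Cr^{N-1}$. The minimizer thus has bounded coefficients, and its residual $H$ satisfies $S_B(H)\le Cr^{N-1}$. By Lemma A.4 under $\mathbb Q^p$,
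$$\widehat\sigma_B^2\circ G^p-\sigma^2,\qquad\widehat u_B\circ G^p-u,\qquad\widehat V_B\circ G^p-V$$
are all $\mathcal O(r^{N-4})$.

By (B.1), (B.2) and Proposition B.2, the functions $\widehat V_B$, $\widehat{VV}_B$ and $\widehat\Theta^p_B$ differ from $V$, $VV$ and $\Theta^p$ by at most $Cr^{N-6}$ along the path. Applying (A.1) in each window gives integrated errors
$$O_p(r^{N-6})=O_p(n^{-1/2+3/N}).$$
Since $\overline Y_L-Y_1=O_p(\sqrt\ell)$, the spot errors are $O_p(n^{-1/4})$. Finally, (B.8) gives $LV=(\Theta^{p_1}-\Theta^{p_2})/(p_1-p_2)$. ∎

## References

Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D., and Yang, X. (2017). Estimation of the continuous and discontinuous leverage effects. *Journal of the American Statistical Association* 112, 1744–1758.

Andersen, T. G., Fusari, N., and Todorov, V. (2015). Parametric inference and dynamic state recovery from option panels. *Econometrica* 83, 1081–1145.

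Bayraktar, E., Chen, L., and Poor, H. V. (2005). Consistency problems for jump-diffusion models. arXiv:cs/0501055.

Bergomi, L. (2016). *Stochastic Volatility Modeling*. CRC Press.

Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Carr, P., and Madan, D. (2001). Optimal positioning in derivative securities. *Quantitative Finance* 1, 19–37.

Carr, P., and Wu, L. (2020). Option profit and loss attribution and pricing: A new framework. *Journal of Finance* 75, 2271–2316.

Chong, C. H., and Todorov, V. (2024). Volatility of volatility and leverage effect from options. *Journal of Econometrics* 240. arXiv:2305.04137.

Cohen, S. N., Reisinger, C., and Wang, S. (2021). Arbitrage-free neural-SDE market models. arXiv:2105.11053.

Féron, O., Gruet, P., and Hoffmann, M. (2018). Efficient volatility estimation in a two-factor model. arXiv:1811.10241.

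Filipović, D. (2001). *Consistency Problems for Heath–Jarrow–Morton Interest Rate Models*. Springer.

Fukasawa, M. (2014). Volatility derivatives and model-free implied leverage. *International Journal of Theoretical and Applied Finance* 17.

Gloter, A., and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Jacod, J., and Protter, P. (2012). *Discretization of Processes*. Springer.

Kalnina, I., and Xiu, D. (2017). Nonparametric estimation of the leverage effect: A trade-off between robustness and efficiency. *Journal of the American Statistical Association* 112, 384–396.

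Kow, P. E., and Kow, P.-Z. (2026). On the identification of the variation of the volatility process from European option prices. arXiv:2612.04789.

Kusuoka, S., and Stroock, D. (1985). Applications of the Malliavin calculus, Part II. *Journal of the Faculty of Science, University of Tokyo, Section IA* 32, 1–76.

Li, Y., Liu, G., and Zhang, Z. (2022). Volatility of volatility: Estimation and tests based on noisy high frequency data with jumps. *Journal of Econometrics* 229, 422–451.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: A square-root law. arXiv:2612.00542.

Lunardi, A. (1995). *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, second edition. Springer.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* 39, 772–802.

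Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21, 2393–2418.

Wang, C. D., and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *Journal of the American Statistical Association* 109, 197–215.
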